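\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\newcommand{\R}{\mathbb R}
\newcommand{\Sk}{\mathbb K_n}
\newcommand{\Rop}{\mathcal R_n}
\newcommand{\wt}{\widetilde}

\title[de Rham neural classes by averaged segments]{Averaged segments: an elementary proof of the representation and approximation theorem for native de Rham neural classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of S.~Zhang's theorem on native neural classes for $H(\dv)$, including the stable splitting $\tau=\Div A+\Rop q+h$ that underlies it. The proof covers every bounded Lipschitz domain in $\R^n$, $n\ge2$, and gives the same approximation constants. It uses no trace spaces, Sobolev extension operators, auxiliary boundary value problems or pseudodifferential operators. The fundamental theorem of calculus, averaged over short segments that point into the domain, gives an explicit regular decomposition $\tau=\Div A+z$. The remainder $z$ depends compactly on $\tau$, so the range of $\Div$ is closed, and an orthogonality argument identifies this range. The same formula yields the second $H(\dv)$ class and the $H(\curl)$ classes. Homogeneous boundary conditions are obtained by reversing the segments.
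\end{abstract}

\maketitle

\section{Introduction}

In a first-order system the flux is an unknown in $H(\dv)$, and its tangential part may jump at a material interface. A vector of continuous networks has no such jump. Zhang \cite{Z} therefore lets the networks represent a skew-symmetric potential $A$ and the divergence $q$, and assembles the flux from them with fixed linear operators. His main theorem bounds the best approximation of a flux in the graph norm by the best approximations of $A$ in $H^1$ and of $q$ in $L^2$.

The estimate is a triangle inequality once the representation is available. The substance is that \emph{every} flux has such a representation, with a potential that is in $H^1$ up to a Lipschitz boundary and depends boundedly on the flux. Our purpose is to prove all of this by elementary means.

\subsection{Graph spaces and representing functions}

Throughout, $\Omega\subset\R^n$, $n\ge2$, is a bounded Lipschitz domain. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_1$, $|\cdot|_1$ for the norm and seminorm of $H^1(\Omega)$. A tilde denotes extension by zero. The graph norm is given by $\|\tau\|_{H(\dv)}^2=\|\tau\|_0^2+\|\dv\tau\|_0^2$. Of the normal trace we need only its definition,
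\begin{equation}\label{green}
 \langle\tau\cdot\mathbf n,\phi\rangle:=(\tau,\nabla\phi)+(\dv\tau,\phi),\qquad \phi\in H^1(\Omega).
\end{equation}
The fields for which this functional vanishes form $H_0(\dv;\Omega)$.

Let $\Sk$ be the space of skew-symmetric $n\times n$ matrices. For $A\in H^1(\Omega;\Sk)$ put
\[
 (\Div A)_i:=\sum_j\partial_jA_{ij},\qquad |A|_1^2:=\sum_{i<j}|A_{ij}|_1^2,\qquad \|A\|_1^2:=\sum_{i<j}\|A_{ij}\|_1^2 .
\]
Fix any $x_0\in\R^n$, let $C_{x_0}:=\sup_{x\in\Omega}|x-x_0|$, and for $q\in L^2(\Omega)$ put
\[
 \Rop q(x):=(x-x_0)\int_0^1t^{n-1}\,\wt q\bigl(x_0+t(x-x_0)\bigr)\,dt .
\]

Near each of its points, $\partial\Omega$ borders exactly one component of $\R^n\setminus\overline\Omega$. Hence there are finitely many components, an unbounded one $O_0$ and the cavities $O_1,\dots,O_b$ ($b\ge0$), and their closures partition $\R^n\setminus\Omega$. For $1\le i\le b$ choose $\chi_i\in C_c^\infty(\R^n)$ equal to $1$ near $\overline O_i$ and to $0$ near every other $\overline O_j$, including $\overline O_0$. Then $\nabla\chi_i$ has compact support in $\Omega$, and by \eqref{green} the flux through $\partial O_i$ is the bounded functional
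\begin{equation}\label{flux}
 F_i(\tau):=(\tau,\nabla\chi_i)+(\dv\tau,\chi_i).
\end{equation}
With arbitrary points $p_i\in O_i$, put
\[
 h_i(x):=\frac{x-p_i}{|x-p_i|^n},\qquad \mathcal H_n:=\operatorname{span}\{h_1,\dots,h_b\},\qquad
 \Pi\tau:=-\frac1{|S^{n-1}|}\sum_{i=1}^bF_i(\tau)\,h_i .
\]
The two representations of a flux used in \cite{Z} are
\begin{equation}\label{two}
 \tau=\Div A+\Rop\dv\tau+\Pi\tau
 \qquad\text{and}\qquad
 \tau=\Div A+z,\quad z\in H^1(\Omega)^n .
\end{equation}
Theorem~\ref{main} below concerns the first. It is \cite[Theorem~2.10]{Z} together with the splitting \cite[Proposition~2.7]{Z}. The second representation, \cite[Proposition~3.1]{Z}, is obtained along the way.

\subsection{Related work and outline}

The proof in \cite{Z} continues a divergence-free field to a ball by solving a Neumann problem in each of the $b+1$ complementary regions. It then applies the regularized Poincar\'e operator of Costabel and McIntosh \cite[Proposition~4.1]{CM}, whose gain of one derivative comes from pseudodifferential calculus. The second representation is taken from another theorem of that paper, \cite[Theorem~4.6]{CM}. The recent accounts \cite{HLT,L} rest on the same operators, and \cite{HLZ} obtains regular decompositions from a Stein-type extension of differential forms.

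The simplest earlier construction of $H^1$ potentials that we know is the classical one of \cite[Theorem~I.3.4]{GR} and \cite[Lemma~3.5]{ABDG}, written there for $n=3$. It follows the Neumann continuation by a Fourier transform. It still requires the $H^{1/2}$ trace theorem with a bounded lifting, the Poincar\'e inequality on each complementary Lipschitz region, and the solution of the Neumann problems. The regular decompositions need further arguments.

We dispense with the continuation, and so with all three of these ingredients. The usual proofs of the trace theorem and the Poincar\'e inequality already use a partition of unity and Rellich's theorem. Here each of these two devices is applied directly to the flux. The second representation in \eqref{two} comes first, from a formula that reads the flux only inside $\Omega$, and the first is deduced from it.

The individual devices are known. Our operators $K_j$ have the cone-supported kernels that Costabel, McIntosh and Taggart use above a Lipschitz graph \cite[Proposition~3.1 and (3.5)]{CMT}; this is the closest earlier work. We keep only the scales $0<t<1$, which avoids their homogeneous spaces and limits of distributions. The multiplier bound is the simplest case of the calculation in \cite[Section~3.3]{CM}. Averaging over segments goes back to the integral formulas of Sobolev and Bogovski\u{\i}, and is developed in general in \cite{IMOT}. Inward and outward shifts are familiar from mollification on Lipschitz domains \cite{EG}. Gluing local homotopy formulas and using a compact remainder to get closed ranges appear in \cite[Section~4]{CM}; for the abstract compactness argument see \cite{PS}. Our contribution is to combine these devices into a direct proof of both representations.

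Besides basic facts on integration and weak derivatives, we use Plancherel's theorem and three textbook results \cite[Theorems~9.16 and~6.6, Corollary~2.7]{B}:
\begin{itemize}
\item (Rellich) a bounded subset of $H^1(\R^n)$ with supports in a fixed ball is precompact in $L^2$;
\item (Riesz) if $S$ is a compact operator on a Hilbert space, the range of $I-S$ is closed and has finite codimension;
\item (Banach) a bounded linear bijection between Hilbert spaces has a bounded inverse.
\end{itemize}

Section~\ref{sec:reg} proves the regular decomposition. Section~\ref{sec:split} deduces the splitting and the approximation theorem. Section~\ref{sec:curl}, which the main theorem does not need, treats $H(\curl)$.

\section{Native classes in $H(\dv)$ I: averaged segments and regular decomposition}\label{sec:reg}

\subsection{Motivation: a single segment}

For a smooth field $\tau$ and $y\in\R^n$, let $A_y(x)$ have the entries $\int_0^1(y_i\tau_j-y_j\tau_i)(x+ty)\,dt$. The fundamental theorem of calculus gives
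\[
 \tau(x)=\Div A_y(x)+\tau(x+y)-y\int_0^1(\dv\tau)(x+ty)\,dt .
\]
This has the form $\Div A+z$, and it involves $\tau$ only along the segment from $x$ to $x+y$. Averaging over $y$ will make $A$ and $z$ one derivative smoother than the data.

\subsection{Averaging over the endpoint}

For real $\theta\in C_c^\infty(\R^n)$ with $\int\theta=1$ and $f\in L^2(\R^n)$, let
\[
 Mf(x):=\int\theta(y)f(x+y)\,dy,\qquad
 K_jf(x):=\int y_j\,\theta(y)\int_0^1f(x+ty)\,dt\,dy .
\]

\begin{lem}[averaged segments]\label{avg}
The operators $M$ and $K_j$ are bounded from $L^2(\R^n)$ to $H^1(\R^n)$, and $\sum_j\partial_jK_jf=Mf-f$.
\end{lem}

\begin{proof}
Let $m(\xi):=\int\theta(y)e^{\mathrm iy\cdot\xi}dy$ and $m_j(\xi):=\int y_j\theta(y)e^{\mathrm iy\cdot\xi}dy$. These are Schwartz functions, so they are bounded by $C(1+|\xi|)^{-2}$. The Fourier multiplier of $M$ is $m$, and that of $K_j$ is $k_j(\xi)=\int_0^1m_j(t\xi)\,dt$. Now
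\[
 |k_j(\xi)|\le\int_0^1\frac{C\,dt}{(1+t|\xi|)^2}=\frac{C}{1+|\xi|},\qquad
 \sum_j\mathrm i\xi_jk_j(\xi)=\int_0^1\frac{d}{dt}m(t\xi)\,dt=m(\xi)-1 .
\]
Both claims follow by Plancherel's theorem.
\end{proof}

\subsection{Inward directions}

For each $a\in\overline\Omega$ there are open balls $U=B(a,r)$ and $Y$ such that, for $y\in Y$ and $0<t\le1$,
\begin{equation}\label{cone}
 x+ty\in\Omega\quad\text{if }x\in U\cap\overline\Omega,\qquad\qquad
 x-ty\notin\overline\Omega\quad\text{if }x\in U\setminus\overline\Omega .
\end{equation}
For $a\in\Omega$ take $B(a,2r)\subset\Omega$ and $Y=B(0,r)$. For $a\in\partial\Omega$ choose $r$ and Cartesian coordinates so that, within $B(a,2r)$, the domain is $\{x_n>\gamma(x')\}$ with $\gamma$ Lipschitz of constant $\ell$. Any ball $Y\subset\{|y|<r,\ y_n>\ell|y'|\}$ will do, because $x_n-\gamma(x')$ increases strictly in these directions.

Fix finitely many such pairs $(U_k,Y_k)$ with $\overline\Omega\subset\bigcup_kU_k$, and $\rho_k\in C_c^\infty(U_k)$ with $\sum_k\rho_k=1$ on $\overline\Omega$. We recall a standard consequence:
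\begin{equation}\label{H10}
 w\in H^1(\R^n),\quad w=0\text{ outside }\overline\Omega\qquad\Longrightarrow\qquad w|_\Omega\in H_0^1(\Omega).
\end{equation}
Indeed, for $y\in Y_k$ the translates $(\rho_kw)(\cdot-ty)$ have compact support in $\Omega$ by \eqref{cone}, and they tend to $\rho_kw$ in $H^1$ as $t\downarrow0$.

\subsection{Regular decomposition}

\begin{prop}[regular decomposition]\label{reg}
There is a bounded linear map $\tau\mapsto(A,z)$ from $H(\dv;\Omega)$ to $H^1(\R^n;\Sk)\times H^1(\R^n)^n$, with supports in a fixed ball, such that $\tau=\Div A+z$ in $\Omega$. On $H_0(\dv;\Omega)$ there is such a map for which $A|_\Omega$ and $z|_\Omega$ have entries in $H^1_0(\Omega)$.
\end{prop}

\begin{proof}
Let $q=\dv\tau$. For each $k$, form $M$ and $K_j$ with a function $\theta$ supported in $Y_k$, and put
\[
 A^k_{ij}:=K_i\wt\tau_j-K_j\wt\tau_i,\qquad z^k_i:=M\wt\tau_i-K_i\wt q .
\]
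For $y\in\operatorname{supp}\theta$ and $0<t\le1$, translation by $ty$ maps $U_k\cap\Omega$ into $\Omega$. Therefore
\begin{equation}\label{shift}
 \dv\wt\tau(\cdot+ty)=\wt q(\cdot+ty)\qquad\text{weakly in }U_k\cap\Omega .
\end{equation}
Integration against $y_i\theta(y)\,dt\,dy$ gives $\sum_j\partial_jK_i\wt\tau_j=K_i\wt q$ there. With Lemma~\ref{avg},
\[
 (\Div A^k)_i=K_i\wt q-(M\wt\tau_i-\tau_i)=\tau_i-z_i^k\qquad\text{in }U_k\cap\Omega .
\]
By the product rule $\Div(\rho_kA^k)=\rho_k\Div A^k+A^k\nabla\rho_k$, the fields
\[
 A:=\sum_k\rho_kA^k,\qquad z:=\sum_k\bigl(\rho_kz^k-A^k\nabla\rho_k\bigr)
\]
satisfy $\Div A+z=\tau$ in $\Omega$. Their $H^1$ bounds are those of Lemma~\ref{avg}.

If $\tau\in H_0(\dv;\Omega)$, then $\dv\wt\tau=\wt q$ in $\R^n$ by \eqref{green}, so \eqref{shift} holds for every $y$. We may thus take $\theta$ supported in $-Y_k$ instead. By \eqref{cone}, $A^k$ and $z^k$ then vanish in $U_k\setminus\overline\Omega$. Hence $A$ and $z$ vanish outside $\overline\Omega$, and \eqref{H10} applies.
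\end{proof}

\section{Native classes in $H(\dv)$ II: stable splitting and best approximation}\label{sec:split}

\subsection{Divergences and cavity fluxes}

One family of test functions gives both the divergences and the fluxes of the three terms in the first representation.

\begin{lem}[the three terms]\label{terms}
For $A\in H^1(\Omega;\Sk)$, $q\in L^2(\Omega)$ and $1\le i,j\le b$, the fields $\Div A$, $\Rop q$ and $h_j$ belong to $H(\dv;\Omega)$, and
\begin{align*}
 \dv\Div A&=0, & F_i(\Div A)&=0, & \|\Div A\|_0&\le\sqrt{n-1}\,|A|_1,\\
 \dv\Rop q&=q, & F_i(\Rop q)&=0, & \|\Rop q\|_0&\le\tfrac2nC_{x_0}\|q\|_0,\\
 \dv h_j&=0, & F_i(h_j)&=-|S^{n-1}|\,\delta_{ij}.
\end{align*}
\end{lem}

\begin{proof}
The two norm bounds are obtained as in \cite{Z}. Each component of $\Div A$ is a sum of $n-1$ terms, and each derivative $\partial_lA_{ij}$ with $i<j$ occurs at most once among all the components. The Cauchy--Schwarz inequality gives the first bound. Minkowski's inequality and a dilation give
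\[
 \|\Rop q\|_0\le C_{x_0}\int_0^1t^{n-1}t^{-n/2}\,dt\;\|q\|_0=\tfrac2nC_{x_0}\|q\|_0 .
\]

Now let $\phi\in C_c^\infty(\R^n)$ have its gradient supported in $\Omega$. We claim that
\begin{equation}\label{tests}
 (\Div A,\nabla\phi)=0,\qquad(\Rop q,\nabla\phi)=-(q,\phi),\qquad(h_j,\nabla\phi)=-|S^{n-1}|\,\phi(p_j).
\end{equation}
The first pairing is $-\sum_{i,j}(A_{ij},\partial_i\partial_j\phi)$, which is zero by skew symmetry. In polar coordinates $(r,\omega)$ about $x_0$ and $p_j$ respectively, the other two fields have the form $r^{1-n}g\,\omega$, with
\[
 g=\int_0^rs^{n-1}\wt q(x_0+s\omega)\,ds\quad\text{for }\Rop q,\qquad g=1\quad\text{for }h_j .
\]
Their pairing with $\nabla\phi$ is $\int_{S^{n-1}}\int_0^\infty g\,\partial_r\phi\,dr\,d\omega$, and integration by parts in $r$ proves \eqref{tests}. Taking $\phi\in C_c^\infty(\Omega)$ gives the divergences. Taking $\phi=\chi_i$ gives the fluxes \eqref{flux}.
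\end{proof}

\subsection{The range of the potential operator}

Let
\[
 D:=\Div H^1(\Omega;\Sk),\qquad Z:=\{v\in H(\dv;\Omega):\ \dv v=0,\ F_1(v)=\dots=F_b(v)=0\}.
\]
The space $Z$ is closed in $H(\dv;\Omega)$, and its norm is the $L^2$ norm. Lemma~\ref{terms} shows that $D\subset Z$.

\begin{prop}[$H^1$ potentials]\label{pot}
We have $D=Z$, and there is a bounded linear map $\mathsf L:Z\to H^1(\Omega;\Sk)$ with $\Div\mathsf Lv=v$.
\end{prop}

\begin{proof}
\emph{The range is closed.} For $v\in Z$ write $v=\Div A+z$ by Proposition~\ref{reg}, and put $Sv:=z|_\Omega$. Since $(I-S)Z\subset D\subset Z$, the operator $S$ maps $Z$ into itself. It is compact by Rellich's theorem. By Riesz's theorem, $D$ contains a closed subspace of finite codimension in $Z$, so $D$ is closed.

\emph{The range is dense.} Let $u\in Z$ be orthogonal to $D$, and let $\widehat u(\xi):=\int_\Omega u\,e^{-\mathrm ix\cdot\xi}dx$. For $i\ne j$ and $\psi\in C^\infty(\R^n)$, the potential whose only nonzero entries are $A_{ij}=-A_{ji}=\psi$ gives $(u_i,\partial_j\psi)=(u_j,\partial_i\psi)$. Taking $\psi=x_j$, and then the real and imaginary parts of $e^{-\mathrm ix\cdot\xi}$, we find
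\[
 \widehat u(0)=0,\qquad \xi_j\widehat u_i=\xi_i\widehat u_j .
\]
Since $\widehat u$ is smooth, the first relation shows that $\widehat\phi:=-\mathrm i\,\xi\cdot\widehat u/|\xi|^2$ is bounded near $0$, and hence lies in $L^2$. The second gives $\mathrm i\xi\widehat\phi=\widehat u$. Thus $\wt u=\nabla\phi$ with $\phi\in H^1(\R^n)$, which we may take real.

On each $O_i$ the function $\phi$ equals a constant $c_i$, and $c_0=0$ because $\phi\in L^2$. So $w:=\phi-\sum_{i=1}^bc_i\chi_i$ vanishes outside $\overline\Omega$, and $w|_\Omega\in H^1_0(\Omega)$ by \eqref{H10}. As $u\in Z$,
\[
 \|u\|_0^2=(u,\nabla\phi)=(u,\nabla w)+\sum_{i=1}^bc_iF_i(u)=0 .
\]

Hence $D=Z$. The restriction of $\Div$ to the orthogonal complement of its kernel in $H^1(\Omega;\Sk)$ is a bounded bijection onto $Z$. Let $\mathsf L$ be its inverse, which is bounded by Banach's theorem.
\end{proof}

\subsection{Neural classes}

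Let $\mathcal A_m\subset H^1(\Omega;\Sk)$, $\mathcal Q_m\subset L^2(\Omega)$ and $\mathcal Z_m\subset H^1(\Omega)^n$ be any nonempty sets, for instance sets of networks of size $m$. The two classes of \cite{Z} are
\[
 \Sigma^{\rm dR}_{m,n}:=\Div\mathcal A_m+\Rop\mathcal Q_m+\mathcal H_n,\qquad
 \Sigma^{\rm reg}_{m,n}:=\Div\mathcal A_m+\mathcal Z_m .
\]

\begin{thm}[stable splitting and neural approximation]\label{main}
\leavevmode
\begin{enumerate}
\item[(a)] Each $\tau\in H(\dv;\Omega)$ has a representation
\[
 \tau=\Div A+\Rop q+h,\qquad A\in H^1(\Omega;\Sk),\quad q\in L^2(\Omega),\quad h\in\mathcal H_n .
\]
Necessarily $q=\dv\tau$ and $h=\Pi\tau$, so $A$ is unique modulo $\ker\Div$. In particular,
\[
 H(\dv;\Omega)=D\oplus\mathcal H_n\oplus\Rop L^2(\Omega),\qquad\ker\dv=D\oplus\mathcal H_n .
\]
The potential can be chosen linearly in $\tau$, with $\|A\|_1+\|h\|_0+\|q\|_0\le C\|\tau\|_{H(\dv)}$.
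\item[(b)] Each $\tau_m=\Div A_m+\Rop q_m+h'\in\Sigma^{\rm dR}_{m,n}$ belongs to $H(\dv;\Omega)$ and has divergence $q_m$. For every $\tau\in H(\dv;\Omega)$ and every representation as in \textup{(a)},
\begin{align*}
 \inf_{q_m\in\mathcal Q_m}\|q-q_m\|_0
 &\le\inf_{\tau_m\in\Sigma^{\rm dR}_{m,n}}\|\tau-\tau_m\|_{H(\dv)}\\
 &\le\sqrt{n-1}\inf_{A_m\in\mathcal A_m}|A-A_m|_1
 +\Bigl(1+\frac{4C_{x_0}^2}{n^2}\Bigr)^{1/2}\inf_{q_m\in\mathcal Q_m}\|q-q_m\|_0 .
\end{align*}
\end{enumerate}
\end{thm}

\begin{proof}
(a) By Lemma~\ref{terms}, the field $\tau-\Rop q-h$ lies in $Z$ if and only if $q=\dv\tau$ and $h=\Pi\tau$. Since $Z=D$, this proves existence and uniqueness. For the bound take $A=\mathsf L(\tau-\Rop\dv\tau-\Pi\tau)$, in which every operator is linear and bounded.

(b) Lemma~\ref{terms} gives conformity and $\dv\tau_m=q_m$. The lower bound follows from $\dv(\tau-\tau_m)=q-q_m$. For the upper bound take $h'=h$, so that $\tau-\tau_m=\Div(A-A_m)+\Rop(q-q_m)$. By the same lemma, the graph norms of these two terms are at most $\sqrt{n-1}\,|A-A_m|_1$ and $(1+4C_{x_0}^2/n^2)^{1/2}\|q-q_m\|_0$. Add them and take the infima.
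\end{proof}

\begin{cor}[the second class]\label{second}
Each $\Div A_m+z_m\in\Sigma^{\rm reg}_{m,n}$ belongs to $H(\dv;\Omega)$ and has divergence $\dv z_m$. For every decomposition $\tau=\Div A+z$ with $A$ and $z$ in $H^1$, in particular for those of Proposition~\ref{reg},
\[
 \inf_{\tau_m\in\Sigma^{\rm reg}_{m,n}}\|\tau-\tau_m\|_{H(\dv)}
 \le\sqrt{n-1}\inf_{A_m\in\mathcal A_m}|A-A_m|_1+\sqrt n\inf_{z_m\in\mathcal Z_m}\|z-z_m\|_1 .
\]
\end{cor}

\begin{proof}
Use the first line of Lemma~\ref{terms} for the potentials, and $|\dv w|^2\le n|\nabla w|^2$ for $w=z-z_m$.
\end{proof}

This is \cite[Theorem~3.2]{Z}. If the sets $\mathcal A_m$, $\mathcal Q_m$ and $\mathcal Z_m$ increase with $m$ and have dense unions, both upper bounds tend to zero. Each of the two families of classes is then dense in $H(\dv;\Omega)$.

\section{Native classes in $H(\curl)$}\label{sec:curl}

\subsection{Two dimensions}

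The rotation $J(v_1,v_2)=(-v_2,v_1)$ is an isometry of $H(\dv;\Omega)$ onto $H(\curl;\Omega)$, with $\curl Jv=\dv v$ and $J\Div A=\nabla A_{12}$. It carries Theorem~\ref{main}, with its constants, to the representation $E=\nabla\phi+J\mathcal R_2\curl E+Jh$ and the corresponding class.

\subsection{Regular decomposition in two and three dimensions}

Here $H_0(\curl;\Omega)$ is the space of fields with vanishing weak tangential trace. By the Green formula defining this trace, they satisfy $\curl\wt E=\wt{\curl E}$ in $\R^n$.

\begin{prop}[regular decomposition of $H(\curl)$]
Let $n=2,3$. Each $E\in H(\curl;\Omega)$ equals $\nabla\phi+z$, where $\phi\in H^1(\Omega)$ and $z\in H^1(\Omega)^n$ depend linearly and boundedly on $E$. For $E\in H_0(\curl;\Omega)$ the same holds with $H^1_0$ in place of $H^1$. For all $\phi_m\in H^1(\Omega)$ and $z_m\in H^1(\Omega)^n$,
\[
 \|E-(\nabla\phi_m+z_m)\|_{H(\curl)}\le|\phi-\phi_m|_1+\sqrt2\,\|z-z_m\|_1 .
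\]
\end{prop}

\begin{proof}
Let $\omega_{ij}:=\partial_iE_j-\partial_jE_i\in L^2(\Omega)$. With $\theta$ supported in $Y_k$, put
\[
 \phi^k:=-\sum_jK_j\wt E_j,\qquad z^k_i:=M\wt E_i+\sum_jK_j\wt\omega_{ij}.
\]
Translating the definition of $\omega_{ij}$ as in \eqref{shift} and averaging gives $\partial_iK_j\wt E_j=\partial_jK_j\wt E_i+K_j\wt\omega_{ij}$ in $U_k\cap\Omega$. Sum over $j$ and apply Lemma~\ref{avg} to obtain $\nabla\phi^k=E-z^k$ there. Then $\phi:=\sum_k\rho_k\phi^k$ and $z:=\sum_k(\rho_kz^k-\phi^k\nabla\rho_k)$ have the required properties.

For $E\in H_0(\curl;\Omega)$ the translated identity holds for every $y$, and we take $\theta$ supported in $-Y_k$. Then $\phi$ and $z$ vanish outside $\overline\Omega$, and \eqref{H10} applies. The estimate follows from $\curl\nabla=0$ and $|\curl w|^2\le2|\nabla w|^2$.
\end{proof}

\section{Concluding remarks}

The representations behind all the classes of \cite{Z} follow from the identity $\sum_j\partial_jK_j=M-I$ and one multiplier bound. The local geometry enters through the translations \eqref{cone}, and the topology through the constants $c_i$ in the proof of Proposition~\ref{pot}.

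The regular decompositions are explicit. The norm of $\mathsf L$ comes from a compactness argument, so the stability constant in Theorem~\ref{main}(a) is unspecified, as it is in \cite{Z}. We have not treated potentials of higher Sobolev regularity, which \cite{Z} uses for interface problems and which the main theorem does not need.

\end{document}
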